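\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\title{SaddleSnare: When Can a Continuous Layer Repair Every Input under Non-Convex Constraints?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A repair layer moves the prediction of a neural network into an input-dependent feasible set. Convergence from almost every prediction does not make such a layer safe, because a network with $d$ inputs produces a $d$-dimensional family of predictions. We show that repairing the whole family is governed by the \emph{repair index} $\iota$, a Morse index attached to smooth constraints and their relaxations. If $d<\iota$ and the violation has bounded sublevel sets, a new randomized layer, SaddleSnare, almost surely repairs any given Lipschitz network continuously, on every input, at a uniform linear rate. If $d>\iota$ and the constraints are generic, some relaxed instance admits an open set of networks on which every continuous layer that fixes feasible predictions fails. For $m$ Gaussian quadratic constraints in $n$ free variables, with $n-m$ proportional to the total number of variables, the threshold is $d=(\frac12+o(1))(n-m)$ with high probability. At any fixed relative distance below it, the convergence rate is independent of dimension. For Gaussian equalities, the unmodified SnareNet update has the same threshold, given large damping and almost any small output bias.
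\end{abstract}

\section{Introduction}

Hard-constrained neural networks are meant to be feasible on every input. For linear and convex constraints, this can be achieved by appending a projection or a closed-form correction \cite{hardnet,caffnet}. For non-convex constraints, Chu, Boukas and Udell \cite{snarenet} identify the design of an efficient repair layer as an open challenge. Their layer, SnareNet, performs well on non-convex quadratically constrained quadratic programs (QCQPs), but its convergence theorems cover only convex constraints.

The usual routes to a non-convex guarantee leave the question unanswered. A Polyak--\L{}ojasiewicz (PL) inequality \cite{fsnet,hardnetpp} excludes all infeasible stationary points, which already rules out a spherical shell. Saddle avoidance \cite{lee} allows such points, but leaves a null set of bad predictions. A network can cross that null set as its input varies, and the crossing can survive every small change of the weights. The failure then occurs on an open set of inputs at every finite depth.

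We ask when a continuous layer can repair \emph{all} inputs. The answer depends on the input dimension $d$. Our contributions are:
\begin{itemize}
\item \textbf{Feasibility on every input.} We attach a repair index $\iota$ to smooth constraints and their relaxations. When $d<\iota$ and the violation has bounded sublevel sets, SaddleSnare almost surely repairs any given Lipschitz network continuously and at a uniform linear rate (Theorem~\ref{thm:upper}). No convexity, PL inequality or first-order constraint qualification is assumed.

\item \textbf{A matching obstruction.} For generic constraints and $d>\iota$, some relaxed instance defeats every continuous layer that fixes feasible predictions, on an open set of networks (Theorem~\ref{thm:lower}). Where both theorems apply, SaddleSnare is optimal up to one input dimension.

\item \textbf{A sharp law for Gaussian QCQPs.} Consider $m$ Gaussian quadratic constraints with arbitrary input-dependent right-hand sides. Let $n$ of about $N$ variables remain after eliminating linear equalities. If $n-m\gg\sqrt{N\log N}$, then with high probability the threshold is
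\[
d=\bigl(\tfrac12+o(1)\bigr)(n-m)
\]
(Theorem~\ref{thm:gauss}). For equalities, the obstruction occurs at almost every right-hand side. SnareNet itself then reaches the threshold, with large damping and almost any small output bias (Theorem~\ref{thm:plain}).
\end{itemize}
These results concern feasibility in exact arithmetic. We do not bound the objective value or the Lipschitz constant of the repaired network.

\paragraph{Organization.}
Section~\ref{sec:setting} fixes the setting and discusses earlier work. Section~\ref{sec:index} defines the repair index. Section~\ref{sec:layer} presents the layer and the two general theorems, and Section~\ref{sec:qcqp} treats random QCQPs. Proofs are in Appendix~\ref{app}.

\section{Constrained Neural Networks}\label{sec:setting}

Inputs lie in $\X=[0,1]^d$, and a \emph{network} is any Lipschitz map $\M:\X\to\R^n$. Inputs on a Lipschitz image of the cube are also covered, so $d$ can be an intrinsic dimension. Norms of vectors are Euclidean.

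The constraint map $g(w,y)\in\R^m$ is $C^\infty$ in $y\in\R^n$ and in a parameter $w$, which ranges over an open subset of a Euclidean space. We fix nominal bounds $\ell\le u$, with at least one finite bound per constraint. Equalities correspond to $\ell_i=u_i$. An \emph{instance} is a pair $(w,\varepsilon)$ with slack $\varepsilon\in[0,\infty)^m$. Its feasible set is
\[
\C_{w,\varepsilon}=\{y\in\R^n:\ \ell-\varepsilon\le g(w,y)\le u+\varepsilon\}.
\]
Zero slack gives the nominal constraints. Positive slack gives the sets that a layer must handle during adaptive relaxation training \cite{snarenet}. The input selects its instance through a Lipschitz \emph{instance map} $x\mapsto(w(x),\varepsilon(x))$.

All derivatives of $g$ are taken in $y$, and $J$ is the Jacobian. With $\mathcal P$ the projection onto the box $[\ell-\varepsilon,u+\varepsilon]$, the residual and the violation are
\[
r=g-\mathcal P(g),\qquad \rho=\|r\|.
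\]
We write $\rho_x(y)$ to show the dependence on the input. The SnareNet update is
\begin{equation}\label{eq:snare}
y^+=y-(J^\top J+\lambda I)^{-1}J^\top r .
\end{equation}

\subsection{Guarantees for Repair Layers}
HardNet \cite{hardnet} and CAffNet \cite{caffnet} enforce affine constraints exactly. Homeomorphic projection \cite{liang} treats sets homeomorphic to a ball. FSNet \cite{fsnet} and HardNet++ \cite{hardnetpp} handle nonlinear constraints and converge under a PL inequality. ShardNet \cite{shardnet} treats unions of polyhedra using a classifier. Layers that switch discontinuously between pieces lie outside the scope of our lower bound.

\subsection{Saddles, Topology and Random Systems}
\paragraph{Saddles and topology.}
Negative curvature steps \cite{more} and random perturbations \cite{jin} are standard ways to move one iterate off a saddle. Pushing a $d$-dimensional set off critical points of index greater than $d$ is a classical device in minimax theory \cite{lazer}. Morse theory for constrained problems is developed in \cite{jongen}. Michael \cite{michael} relates continuous selections to the dimension of the domain, and Agrachev and Sarychev \cite{agrachev} use a negative index to prove openness at singular points. We combine these ideas into an explicit update. It acts on each input separately, and its rate remains uniform near singular feasible points.

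\paragraph{Random systems.}
The closest result on random constraints is due to Montanari and Subag \cite{ms}. Their Hessian descent finds one zero of a Gaussian polynomial system with order $\sqrt{n\log n}$ spare variables. It relies on one direction of negative curvature and chooses its sign discontinuously. We follow their approach of bounding the Hessian uniformly. We need almost half of its spectrum on the kernel of $J$, and that count determines our threshold.

\section{A Second-Order View of the Preimage}\label{sec:index}

\subsection{Folds and the Repair Index}
The preimage perspective of \cite{snarenet} views repair as moving $g(y)$ toward a box. First-order progress stops when $J^\top r=0$. Progress can still be made by moving in the kernel of the relevant constraint gradients, provided the residual bends inward there. The repair index counts such directions.

\begin{definition}[Repair index]\label{def:fold}
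A \emph{fold} consists of a point $(w,y)$, a set $I$ of at most $n+1$ constraints, a unit vector $\mu\in\R^m$ supported on $I$, and a subspace $K\subset\R^n$ of dimension $n+1-|I|$, such that:
\begin{enumerate}
\item[(i)] $g_i\notin(\ell_i,u_i)$ for $i\in I$; moreover $\mu_i>0$ only if $g_i\ge u_i$, and $\mu_i<0$ only if $g_i\le\ell_i$;
\item[(ii)] $J^\top\mu=0$ and $J_IK=\{0\}$, where $J_I$ consists of the rows in $I$.
\end{enumerate}
Its \emph{index} is the number of negative eigenvalues of $\sum_i\mu_i\nabla^2g_i$ restricted to $K$. The \emph{repair index} $\iota$ is the least index of a fold, and is $\infty$ if there is no fold.
\end{definition}

\begin{example}
Suppose the constraints are $g_i\le u_i$, with $g_i$ convex in $y$ and a strictly feasible point for every $w$. A fold would minimize $\mu^\top g$ with value at least $\mu^\top u$, which is impossible. Hence $\iota=\infty$.
\end{example}

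\subsection{The Challenge of Many Inputs}
\begin{example}
For the shell $1\le\|y\|^2\le4$, the only fold is at the origin, and $\iota=n$. A network with $d<n$ inputs can be shifted to miss the origin and then repaired radially. For $d=n$, take a network that maps $\X$ homeomorphically onto the ball of radius $3/2$. It is feasible on the boundary of $\X$. A continuous repair that fixes this boundary would contract a sphere inside the shell, so none exists.
\end{example}

The next definition states this kind of failure without reference to an architecture.

\begin{definition}[Obstruction]\label{def:obs}
An instance, used for all inputs, is \emph{$d$-obstructed} if there are $\eta>0$, a continuous $\M_0:\X\to\R^n$, and a closed set $Z\subset\X$ on which $\M_0$ is feasible, with the following property. Every continuous $\check y:\X\to\R^n$ with $\|\check y-\M_0\|\le\eta$ on $Z$ has violation greater than $\eta$ at some input. The obstruction is \emph{strict} if $\M_0(Z)$ lies in the interior of the feasible set.
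\end{definition}

Under a strict obstruction, every network sufficiently close to $\M_0$ in the uniform norm is feasible on $Z$. This open set contains ReLU networks. On each of them, every continuous layer that fixes feasible predictions leaves a violation greater than $\eta$, whatever its depth or cost.

\section{SaddleSnare: Design and Analysis}\label{sec:layer}

\subsection{Repair Layer: A Shared Curvature Probe}
The layer has parameters $\lambda>0$, $\gamma\in(0,\frac12]$ and $\tau=\gamma/8$. When $g$ is quadratic in $y$, we also allow $\tau=\sqrt\gamma/8$. For each iteration we draw an independent \emph{probe} $\xi$, uniform in the ball of radius $\gamma\tau/8$ in $\R^n$. The probes are then frozen and shared by all inputs.

A feasible point is left unchanged. At an infeasible point, let $\hat r=r/\rho$. Let $s_i$ be the distance from $g_i$ to the complement of $[\ell_i-\varepsilon_i,u_i+\varepsilon_i]$, so $s_i=0$ for tight or violated constraints. Set
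\[
D=\operatorname{diag}\Bigl(\frac{3\tau\rho}{3\tau\rho+s_i}\Bigr),\qquad
A=\frac{DJ}{\sqrt{\lambda\rho}},\qquad
H=\frac1\lambda\sum_i\hat r_i\nabla^2g_i .
\]
The first-order direction and its gain are
\[
p=-(A^\top A+I)^{-1}A^\top\hat r,\qquad a=-\hat r^\top Ap=\|Ap\|^2+\|p\|^2\in[0,1].
\]
Up to scale, $p$ is the step in \eqref{eq:snare} with two changes. The damping is proportional to the violation, as in \cite{fan}. The matrix $D$ discounts constraints with ample slack, which is a continuous form of screening (compare \cite{screen}).

Let $(\cdot)_+$ denote the positive part of a symmetric matrix. The curvature direction and its weight are
\[
\Pi=(-H-3A^\top A-\gamma I)_+,\qquad
v=\frac{\Pi(\xi-A^\top\hat r)}{\|\Pi(\xi-A^\top\hat r)\|},\qquad
t=\tau\min\{1,\max\{0,2-a/\gamma\}\},
\]
with $v=0$ if the denominator vanishes. The update is
\begin{equation}\label{eq:update}
y^+=y+\sqrt{\rho/\lambda}\,\Bigl(\frac\gamma8\,p+t\,v\Bigr).
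\end{equation}
We write $y^j(x)$ for the iterates starting from $y^0(x)=\M(x)$.

The curvature term is used only when the gain is small. Its denominator vanishes only if $\rank\Pi$ equations hold at once. When this rank exceeds $d$, a random probe avoids those equations on all inputs simultaneously.

\subsection{Analysis through the Repair Index}

\begin{theorem}[Repair of Every Input]\label{thm:upper}
Suppose $d<\iota$. Fix an instance map and $\bar\rho>0$ such that $\{(x,y):\rho_x(y)\le\bar\rho\}$ is bounded. There are $\lambda$ and $\gamma$, with $\tau=\gamma/8$, such that the following holds for each network with $\max_x\rho_x(\M(x))\le\bar\rho$, almost surely over the probes.

Every $y^j$ is continuous on $\X$, and
\[
\rho_x(y^j(x))\le\bigl(1-\gamma\tau^2/8\bigr)^j\rho_x(\M(x))\qquad\text{for all $x\in\X$ and $j\ge0$.}
\]
The iterates converge uniformly to a continuous map $\check y$ that is feasible on every input and satisfies
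\[
\|\check y(x)-\M(x)\|\le\frac{32}{\gamma\tau}\sqrt{\rho_x(\M(x))/\lambda}.
\]
\end{theorem}

The last bound also gives universal approximation with exact feasibility. Under the hypotheses of the theorem, if networks converge uniformly to a continuous feasible policy, then almost surely so do their repairs.

\begin{theorem}[No Continuous Repair above the Index]\label{thm:lower}
Fix a smooth constraint map $g_0$ and nominal bounds. For Lebesgue-almost every polynomial map $q:\R^n\to\R^m$ of degree at most two, $g=g_0+q$ has the following property. If every $\C_{w,0}$ is non-empty and $d>\iota$, then some instance is strictly $d$-obstructed.
\end{theorem}

The obstructed instance has positive slack. The two theorems therefore characterize the family of all relaxed sets, apart from the case $d=\iota$. A particular nominal instance may be easier.

\subsection{Computational Remarks}
Given the derivatives of $g$, an iteration needs one linear solve and one $n\times n$ symmetric eigendecomposition. The update is locally Lipschitz wherever $\rho>0$ and either $a>2\gamma$ or $v\ne0$, so it is differentiable almost everywhere on that set. The theorem requires probes independent of the network, which can be arranged by redrawing them after training. Its constants come from compactness. In the Gaussian model below they are known up to absolute factors.

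\section{Random Non-Convex QCQPs}\label{sec:qcqp}

We study a Gaussian version of the QCQP family in \cite{snarenet}. After a rotation, $m_{\rm eq}$ independent linear equalities fix $m_{\rm eq}$ coordinates $w'$ and leave $n$ free coordinates $y$. Put $N=n+m_{\rm eq}+1$ and
\[
g_i(w,y)=\tfrac12Y^\top Q_iY-z_i,\qquad Y=(1,w',y),\qquad w=(w',z)\in\R^{m_{\rm eq}}\times\R^m .
\]
The $Q_i$ are independent $N\times N$ GOE matrices: symmetric, with independent centered Gaussian entries of variance $1$ above the diagonal and $2$ on it. The nominal bounds are fixed and arbitrary. Through $z$, the right-hand sides may depend on the input.

\begin{theorem}[Sharp Threshold]\label{thm:gauss}
There are absolute constants $c,C>0$ with the following property. Let $1\le m<n$, $k=n-m$ and $\delta\in(0,\frac12)$ satisfy $\delta^3k^2\ge CN\log N$. With probability at least $1-2e^{-N}$ over the $Q_i$:
\begin{enumerate}
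\item[(a)] If $d\le(\frac12-\delta)k$, the conclusions of Theorem~\ref{thm:upper} hold for every instance map and every network, with no boundedness assumption. One can take $\tau=\sqrt\gamma/8$, with $\lambda,\gamma$ depending only on $N,k,\delta$, and
\[
\rho_x(y^j(x))\le\bigl(1-c\,\delta^2k/N\bigr)^j\rho_x(\M(x)).
\]
\item[(b)] If $d\ge(\frac12+\delta)k$, some instance is strictly $d$-obstructed.
\end{enumerate}
\end{theorem}

The network in (a) may depend on the $Q_i$, so trained networks are covered. For fixed $\delta$ and $k/N$, reducing the violation by a factor $\mathtt{tol}$ takes $O(\log(1/\mathtt{tol}))$ iterations in every dimension.

\paragraph{SnareNet Attains the Threshold for Equalities.}
For equalities, the obstruction needs no specially chosen instance. Below the threshold, the probes can be replaced by a generic output bias, at the cost of losing the rate.

\begin{theorem}[The Unmodified Update]\label{thm:plain}
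Assume the hypotheses of Theorem~\ref{thm:gauss}, with $\ell=u$ and zero slack. With probability at least $1-2e^{-N}$:
\begin{enumerate}
\item[(a)] Let $d\le(\frac12-\delta)k$. For every instance map, every network, every sufficiently large $\lambda$, and almost every $b$ in the unit ball of $\R^n$, the iterates of \eqref{eq:snare} from $\M(x)+b$ satisfy $\max_{x\in\X}\rho_x(y^j(x))\to0$.
\item[(b)] Let $d\ge(\frac12+\delta)k$. For almost every $w$, the instance $(w,0)$ is $d$-obstructed. Moreover, there are $\eta>0$ and a non-empty open set of networks on which \eqref{eq:snare} leaves a violation greater than $\eta$ at some input, for every $\lambda\ge1$ and every depth.
\end{enumerate}
\end{theorem}

\section{Conclusion}
Continuous repair of every input depends on how the input dimension compares with a Morse index of the constraints. For generic smooth constraints with bounded violation sublevel sets, SaddleSnare reaches the limit for the family of relaxed sets up to one dimension. For Gaussian QCQPs with enough spare variables, each constraint uses one free variable and each input dimension asymptotically uses two. It remains open whether this threshold can be reached with a polynomial Lipschitz constant.

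\appendix
\section{Convergence and Obstruction Analysis}\label{app}

We first reduce convergence to a rank condition on $\Pi$. We then verify that condition, by compactness for general constraints and by a spectral estimate for Gaussian ones. The obstructions come from spheres that cannot be contracted near the feasible set.

\subsection{Analytical Properties of the Update}

\begin{lemma}[Contraction]\label{lem:step}
The step \eqref{eq:update} has length at most $2\tau\sqrt{\rho/\lambda}$. Suppose that, within this distance of $y$, the multilinear operator norms satisfy
\begin{equation}\label{eq:derivs}
\|\nabla^2g\|\le\lambda,\qquad \sqrt{\rho(y)}\,\|\nabla^3g\|\le\lambda^{3/2}.
\end{equation}
If $t=0$ or $v\neq0$, then $\rho(y^+)\le(1-\gamma\tau^2/8)\rho(y)$.
\end{lemma}

\begin{proof}
Put $\beta=\gamma/8\le\tau$ and $e=\beta p+tv$. Then $\|e\|\le2\tau$, which bounds the step. If $v\ne0$, it is a unit vector in the range of $\Pi$. Since $\|H\|\le1$,
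\[
v^\top(H+3A^\top A)v\le-\gamma,\qquad\|Av\|\le1 .
\]
Since $\Pi\succeq0$, we also have $(\xi-A^\top\hat r)^\top v\ge0$. Hence $\hat r^\top Av\le\|\xi\|\le\gamma\tau/8$.

Let $h=g(y^+)-g(y)$ and $\zeta=Dh/\rho$. Taylor's theorem and $D\hat r=\hat r$ give
\[
\|\zeta\|\le\beta\|Ap\|+t\|Av\|+\tfrac12\|e\|^2\le3\tau,\qquad
\hat r^\top\zeta\le\hat r^\top Ae+\tfrac12e^\top He+R,
\]
where $R=\|e\|^3/6$ in general and $R=0$ for quadratic $g$.

We claim that $\rho(y^+)\le\|r+Dh\|$. If $s_i=0$, then $D_{ii}=1$ and the new $i$th violation is at most $|r_i+h_i|$. If $s_i>0$, then $r_i=0$, and $D_{ii}|h_i|\le3\tau\rho$ gives $|h_i|\le3\tau\rho+s_i$. The new violation is then at most $\max\{0,|h_i|-s_i\}\le D_{ii}|h_i|$. This proves the claim.

Using $\|\hat r+\zeta\|\le1+\hat r^\top\zeta+\frac12\|\zeta\|^2$, we obtain
\[
\frac{\rho(y^+)}{\rho}-1\le-\beta a+\frac{\gamma\tau^2}8-\frac{\gamma t^2}2+\beta t\sqrt a+\frac32\beta^2a+\frac38\|e\|^4+R .
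\]
Here $\beta t\sqrt a\le\gamma t^2/8+\beta a/4$. For either permitted value of $\tau$,
\[
\tfrac38\|e\|^4+R\le\tfrac\gamma{16}\|e\|^2\le\tfrac\gamma8(\beta^2a+t^2).
\]
Therefore
\[
\frac{\rho(y^+)}{\rho}-1\le-\frac{\beta a}2-\frac{\gamma t^2}4+\frac{\gamma\tau^2}8 .
\]
If $a\le\gamma$, then $t=\tau$. Otherwise $\beta a/2\ge\gamma^2/16\ge\gamma\tau^2/4$. Both cases give the stated contraction.
\end{proof}

\begin{lemma}[One probe serves all inputs]\label{lem:probe}
Let $U\subset\R^d$ be a countable union of compact sets. Let $\Pi(x)\in\R^{n\times n}$ and $b(x)\in\R^n$ be locally Lipschitz on $U$, with $\rank\Pi(x)>d$. For almost every $\xi$, we have $\Pi(x)(\xi-b(x))\ne0$ for all $x\in U$.
\end{lemma}

\begin{proof}
We may assume that $U$ is compact and $\xi$ lies in a fixed ball. The $(d+1)$st largest singular value of $\Pi$ is then bounded away from zero. Take an $h$-net of $U$ with $O(h^{-d})$ points. If the expression vanishes somewhere, its norm is $O(h)$ at a net point. For each net point, this confines $\xi$ to volume $O(h^{d+1})$. The exceptional set thus has volume $O(h)$ for every small $h$.
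\end{proof}

\begin{proposition}[Rank condition]\label{prop:rank}
Suppose that whenever $0<\rho_x(y)\le\bar\rho$, the bounds \eqref{eq:derivs} hold as in Lemma~\ref{lem:step}, and
\begin{equation}\label{eq:rank}
a\le2\gamma\quad\Longrightarrow\quad\rank\Pi>d .
\end{equation}
Then the conclusions of Theorem~\ref{thm:upper} hold with these parameters.
\end{proposition}

\begin{proof}
We show by induction that $y^j$ satisfies the violation bound, is continuous, and is locally Lipschitz on the relatively open set $\X_j=\{x:\rho_x(y^j(x))>0\}$.

On $\X_j$, the quantities $A,\hat r,p,a,\Pi$ are locally Lipschitz, because the matrix positive part is Lipschitz. They are independent of the next probe. Apply Lemma~\ref{lem:probe} to $U=\{x\in\X_j:a\le2\gamma\}$. Almost surely $v\ne0$ throughout $U$. Thus $tv$ is locally Lipschitz near $U$, and it vanishes on the open set $\X_j\setminus U$.

Lemma~\ref{lem:step} now gives the contraction at every point of $\X_j$. The step is zero outside $\X_j$ and tends to zero with $\rho$, so $y^{j+1}$ is continuous on $\X$. Since $\X_{j+1}\subset\X_j$, the induction is complete.

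The $j$th step has length at most $2\tau(1-\gamma\tau^2/8)^{j/2}\sqrt{\rho_x(\M(x))/\lambda}$. Summing gives uniform convergence and the displacement bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
By boundedness, we can fix $\lambda\ge\bar\rho$ so that \eqref{eq:derivs} holds within distance $1$ of the sublevel set. It remains to prove \eqref{eq:rank} for some $\gamma$.

Suppose it fails along a sequence $\gamma_j\to0$, at points $(x_j,y_j)$. Thus $a_j\to0$ and $\rank\Pi_j\le d$. Pass to a subsequence on which $x_j$ and $y_j$ converge, $\hat r_j\to\mu$, and each row weight
\[
\omega_{ij}=(D_j)_{ii}/\sqrt{\lambda\rho_j}
\]
converges to some $\omega_i\in[0,\infty]$. Let $I=\{i:\omega_i>0\}$.

A violated row has $\omega_{ij}\ge(\lambda\bar\rho)^{-1/2}$, so $\mu$ is supported on $I$. A row whose limiting value of $s_i$ is positive has $\omega_i=0$, because $\tau_j\to0$. Together with the signs of the residuals, this gives condition (i) of Definition~\ref{def:fold} at the limit point.

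Put $\nu_j=\hat r_j+A_jp_j$. Since $a_j\to0$, we have $\nu_j\to\mu$ and $A_j^\top\nu_j=-p_j\to0$. Also $D_j\nu_j\to\mu$, so
\[
J^\top\mu=\lim_j\sqrt{\lambda\rho_j}\,A_j^\top\nu_j=0 .
\]
Suppose first that $|I|>n$. Carath\'eodory's theorem gives such a dependence with the same signs and at most $n+1$ nonzero entries. Enlarge its support to $n+1$ elements of $I$ and take $K=\{0\}$. This is a fold of index $0$, contradicting $\iota>d$.

Hence $|I|\le n$. The rows of $A_j$ outside $I$ tend to zero. Therefore $(A_j)_I^\top(\nu_j)_I\to0$, and the smallest of the $|I|$ singular values of $(A_j)_I$ tends to zero. So there are subspaces $K_j$ of dimension $n+1-|I|$ with $\|A_j|_{K_j}\|\to0$. Pass to a limit $K$. Since $\omega_i>0$ on $I$, we have $J_IK=\{0\}$, and we have found a fold.

Its index exceeds $d$, so $\sum_i\mu_i\nabla^2g_i$ is negative definite on some $E\subset K$ of dimension $d+1$. Choose $E_j\subset K_j$ converging to $E$. For large $j$, the form $H_j+3A_j^\top A_j+\gamma_jI$ is negative definite on $E_j$. Thus $\rank\Pi_j>d$, a contradiction. Proposition~\ref{prop:rank} completes the proof.
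\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Call a fold \emph{nondegenerate} if $\mu_i\ne0$ and $g_i\notin[\ell_i,u_i]$ for all $i\in I$, $K=\ker J_I$, and $\sum_i\mu_i\nabla^2g_i$ is nonsingular on $K$.

\begin{lemma}[Generic folds]\label{lem:generic}
For almost every $q$, if $g_0+q$ has a fold, then it has a nondegenerate fold of the same index.
\end{lemma}

\begin{proof}
Fix $I$. Let $\mathcal F$ be the set of tuples $(q,w,y,\mu,K)$ satisfying condition (ii) of Definition~\ref{def:fold}. For given $(w,y)$, the value, Jacobian and Hessians of $g$ are affine coordinates for $q$. Condition (ii) says that $J_I$ is given by an arbitrary linear map $K^\perp\to\mu^\perp\cap\R^I$, between spaces of dimension $|I|-1$. Hence $\mathcal F$ is a smooth manifold. On it, $\mu$, the values $g_i$, this square map, and the form $\sum_i\mu_i\nabla^2g_i|_K$ can be varied independently.

Partition $\mathcal F$ according to which $\mu_i$ vanish, which $g_i$ equal which bounds for $i\in I$, and the ranks of the square map and of the form. Each piece is locally the zero set of a submersion $\psi$. Its components are the vanishing $\mu_i$, the vanishing differences between $g_i$ and a bound, and the two Schur complements relative to maximal nonsingular blocks. For the form we use a principal block.

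Let $\pi$ be the projection onto $q$. By Sard's theorem, almost every $q$ is a regular value of $\pi$ on every piece, for every $I$. At a fold of such a map, $(\pi,\psi)$ is a submersion. We can therefore keep $q$ fixed and give $\psi$ any sufficiently small value.

Choose this value so that each $\mu_i$, $i\in I$, is nonzero and $g_i$ lies strictly beyond the corresponding bound. Also make the first Schur complement invertible and the second positive definite. The resulting fold is nondegenerate, and its number of negative eigenvalues is unchanged.
\end{proof}

\begin{lemma}[Spheres give obstructions]\label{lem:sphere}
Fix an instance, $\eta_0>0$ and $0\le j<d$. Suppose a continuous map from $S^j$ to the feasible set is not null-homotopic in $\{\rho\le\eta_0\}$. Then the instance is $d$-obstructed, strictly so if the image lies in the interior of the feasible set.
\end{lemma}

\begin{proof}
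Identify $S^j$ with the boundary $Z$ of a $(j+1)$-dimensional face of $\X$. Extend the map to a continuous $\M_0:\X\to\R^n$. For small $\eta\le\eta_0$, any $\check y$ within $\eta$ of $\M_0$ on $Z$ is homotopic to it there, along segments in $\{\rho\le\eta_0\}$. If $\check y$ had violation at most $\eta$ everywhere, its restriction to the face would give a null-homotopy.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:generic}, there is a nondegenerate fold of index $\iota$, say at $(w,y^*)$. Put $f_i(y)=\dist(g_i(w,y),[\ell_i,u_i])$. Set $\varepsilon_i=f_i(y^*)$ for $i\in I$ and $\varepsilon_i=f_i(y^*)+1$ otherwise. All $\varepsilon_i$ are positive. Define
\[
\phi(y)=\max_i\,(f_i(y)-\varepsilon_i).
\]
For small $|s|$, the instance $(w,\varepsilon+s\mathbf 1)$ has feasible set $\{\phi\le s\}$ and violation at least $\phi-s$.

Near $y^*$, only the pieces with $i\in I$ matter. They are smooth, and their gradients have a unique linear dependence up to scale, with positive coefficients $|\mu_i|$. The set where these pieces agree is therefore a manifold with tangent space $K$. On it, $\phi$ has a critical point at $y^*$, with Hessian a positive multiple of $\sum_i\mu_i\nabla^2g_i|_K$. Let $E\subset K$ be the negative eigenspace of this form.

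The Morse lemma gives a closed $\iota$-dimensional disk $B^-$, centered at $y^*$ and tangent to $E$, with $\phi<0$ on $B^-\setminus\{y^*\}$. On $y^*+E^\perp$, the directions in which no active piece increases to first order form $K\cap E^\perp$. The form is positive definite there. By the second-order sufficient condition, some closed disk $B^+\subset y^*+E^\perp$ centered at $y^*$ has $\phi>0$ on $B^+\setminus\{y^*\}$. The disks meet only at $y^*$, transversally.

Choose $0<h<\min_i\varepsilon_i$ with $\phi<-h$ on $\partial B^-$ and $\phi>3h$ on $\partial B^+$. Suppose $\iota\ge1$ and $\partial B^-$ is not null-homotopic in $\{\phi<0\}$. Then Lemma~\ref{lem:sphere} applies with $s=-h$ and $\eta_0=h/2$.

Otherwise, glue $B^-$ to such a null-homotopy. If $\iota=0$, instead pair $y^*$ with a point of $\C_{w,0}$, where $\phi<0$. In either case we obtain a map $S^\iota\to\{\phi\le0\}$ that meets $B^+$ exactly once, transversally. Its mod-$2$ intersection number with $B^+$ is invariant under homotopies that avoid $\partial B^+$. So it is not null-homotopic in $\{\phi\le2h\}$. Lemma~\ref{lem:sphere} applies with $s=h$ and $\eta_0=h$.

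In both cases the sphere lies in $\{\phi<s\}$, so the obstruction is strict.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}

\begin{lemma}[Uniform inertia]\label{lem:inertia}
Under the hypotheses of Theorem~\ref{thm:gauss}, there are absolute constants $c_1,C_1>0$ such that the following holds with probability at least $1-2e^{-N}$. First, $\|\nabla^2g\|\le L:=C_1\sqrt N$. Second, for every $(w,y)$ and every unit $\mu\in\R^m$, there is a subspace $E\subset\ker J$ with
\[
\dim E\ge\frac{(1-\delta)k}{2},\qquad
\sum_i\mu_i\,v^\top\nabla^2g_i\,v\le-c_1\delta\sqrt k\,\|v\|^2\quad(v\in E).
\]
\end{lemma}

\begin{proof}
A union bound over constant-radius nets shows that the trilinear form $\sum_i\mu_iY^\top Q_iY'$ has norm at most $L$, with probability at least $1-e^{-N}$. The Jacobian is linear in $Y$, so it suffices to treat all unit $Y\in\R^N$. Put $h=\lceil\delta k/5\rceil$. Taking $C$ large makes $k$ and $h/\sqrt k$ as large as needed. We first fix unit vectors $Y_0,\mu_0$ and write $J_0=J(Y_0)$.

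\emph{Curvature at a fixed point.}
The restrictions of the $Q_i$ to $Y_0^\perp$ are independent of $J_0$. Choose a subspace of $\ker J_0\cap Y_0^\perp$ of dimension $k'=k-1$, depending only on $J_0$. On it, $\sum_i(\mu_0)_iQ_i$ is a GOE matrix $G$.

By eigenvalue rigidity \cite{eyy}, the counting function of $G$ is uniformly within $\sqrt k$ of its semicircle approximation, with probability tending to one. That approximation has density at most $\sqrt{k'}/\pi$. Put $\theta=h/(4\sqrt{k'})$. With probability at least $1/2$, at least $(k'-h)/2$ eigenvalues are at most $-2\theta$.

Consider a matrix with fewer than $k'/2-h$ eigenvalues at most $-\theta$. By the Hoffman--Wielandt inequality, its Frobenius distance from the preceding event is at least $\theta\sqrt{h/2}$. Gaussian concentration bounds the probability of such matrices by $\exp(-\theta^2h/8)$. Outside this event, the form is at most $-\theta$ on the unit sphere of a subspace $E_0\subset\ker J_0$ of dimension at least $k'/2-h$.

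\emph{Small singular values.}
Put $\sigma=1/(2\sqrt N)$. Suppose $h$ of the $m$ singular values of $J_0$ are at most $\sigma$. By choosing a maximal minor, the corresponding left singular space has a basis that is the identity on $h$ coordinates and has all entries bounded by $1$. Each of those $h$ rows of $J_0$ is then within $1/2$ of the span of the other $m-h$ rows.

The rows are independent Gaussians with covariance at least $I$, and this span has codimension at least $k$. Conditional on the other rows, each of the $h$ events has probability at most $2^{-k}$, independently. Summing over the choices of rows gives probability at most $2^{m-kh}$.

\emph{All points.}
Both failure probabilities are at most $\exp(-c'\delta^3k^2)$ for an absolute $c'>0$. Take $N^{-3}$-nets of the two spheres, with $\exp(O(N\log N))$ pairs in total. For large $C$, both estimates hold at all pairs with probability at least $1-e^{-N}$.

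Given $(Y,\mu)$, take a nearest net pair. Then $\|J-J_0\|\le LN^{-3}\le\sigma/2$, so $J$ has fewer than $h$ singular values in $(0,\sigma/2]$. Intersect $E_0$ with the orthogonal complement of their right singular vectors, and project the result onto $\ker J$. This projection moves unit vectors by at most $2LN^{-3}/\sigma=O(N^{-2})$.

The image $E$ has dimension at least $k'/2-2h\ge(1-\delta)k/2$. The projection and the change from $\mu_0$ to $\mu$ alter the form by $O(N^{-3/2})$. This is less than $\theta/2$, and $\theta\ge\delta\sqrt k/20$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
(a) Take $\lambda=L$, $\gamma=c_1\delta\sqrt k/(2L)\le\frac12$ and $\tau=\sqrt\gamma/8$. The bounds \eqref{eq:derivs} hold globally. Apply Lemma~\ref{lem:inertia} with $\mu=\hat r$. On $E$ we have $A=0$ and $H\preceq-2\gamma I$. Hence $\rank\Pi\ge\dim E>d$ at every infeasible point. Proposition~\ref{prop:rank} applies for every $\bar\rho$, with $\gamma\tau^2/8=\gamma^2/512=c\,\delta^2k/N$.

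(b) Part (a) with a single input shows that all instances are feasible. The terms of $g$ that do not involve $w$ have a density and are independent of the rest. So Theorem~\ref{thm:lower} applies almost surely.

Fix a unit $\mu$ with nonzero entries, each signed toward a finite bound. The matrix $\sum_i\mu_i\nabla^2g_i$ is almost surely invertible, so $J^\top\mu=0$ has a solution $y$ at $w'=0$. Choose $z$ to place every $g_i$ beyond that bound, and let $I=\{1,\dots,m\}$.

Here $\dim\ker J\ge k+1$. By Lemma~\ref{lem:inertia} for $-\mu$, we can choose $K\subset\ker J$ of dimension $k+1$ containing at least $(1-\delta)k/2$ positive directions. This fold shows that
\[
\iota\le(1+\delta)k/2+1<(\tfrac12+\delta)k\le d .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:plain}}

We work on the event of Lemma~\ref{lem:inertia}, and first record two estimates for \eqref{eq:snare}. Let $\Delta=y^+-y$, let $\Gamma=r^\top J(J^\top J+\lambda I)^{-1}J^\top r$, and let $\sigma$ be the smallest of the $m$ singular values of $J$. Then
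\[
\|r+J\Delta\|^2+\lambda\|\Delta\|^2=\rho^2-\Gamma,\qquad
\rho(y^+)\le\|r+J\Delta\|+\tfrac L2\|\Delta\|^2 .
\]
The singular value decomposition gives $\|\Delta\|^2\le\Gamma/(\sigma^2+\lambda)$ and $\Gamma\ge\rho^2\sigma^2/(\sigma^2+\lambda)$. Hence $\sigma\rho\|\Delta\|\le\Gamma$. For $\lambda\ge2L\rho$, it follows that
\begin{equation}\label{eq:descent}
\rho(y^+)^2\le\rho^2-\Gamma,\qquad \sigma\|\Delta\|\le2\bigl(\rho-\rho(y^+)\bigr).
\end{equation}

\begin{proof}[Proof of (a)]
\emph{Boundedness.}
Let $\bar\rho$ bound the initial violations for all $x$ and $\|b\|\le1$. By Sard's theorem, the purely quadratic part of $g$ in $y$ almost surely has a full-rank Jacobian at each of its unit zeros. By compactness there is $R$ such that $\sigma\ge1$ whenever $\rho_x(y)\le\bar\rho$ and $\|y\|\ge R$.

For large $\lambda$, each step has length at most $1$. By \eqref{eq:descent}, the steps starting outside radius $R$ have total length at most $2\bar\rho$. So all orbits stay in a ball $B$ independent of $\lambda$.

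Write $T(w,y)$ for the update. For large $\lambda$, it is $C^1$-close to the identity in $y$ on $B$. Thus $(x,y)\mapsto(x,T(w(x),y))$ is bi-Lipschitz on $\X\times B$.

\emph{Convergence.}
The function $F=\rho^2/2$ is a polynomial in $y$. On $B$, \eqref{eq:descent} gives $F(y)-F(y^+)\ge\kappa\|\nabla F(y)\|\|\Delta\|$ for some $\kappa>0$, and $F(y)=F(y^+)$ forces $\Delta=0$. A bounded sequence with these properties converges when $F$ is analytic \cite{absil}. Its limit is fixed by $T$, so it is a critical point of $F$.

\emph{Dimension of the bad set.}
Consider an infeasible critical point $(w(x),y)$ with $y\in B$. There $\nabla^2F=J^\top J+\sum_ir_i\nabla^2g_i$ has at least $d+1$ negative eigenvalues, by Lemma~\ref{lem:inertia}. Therefore
\[
\partial_yT=I-(J^\top J+\lambda I)^{-1}\nabla^2F
\]
has at least $d+1$ eigenvalues greater than $1$.

Apply the center-stable manifold theorem \cite[Theorem III.7]{shub} to the local diffeomorphism $(w,y)\mapsto(w,T(w,y))$. All orbits that remain near this fixed point lie on a $C^1$ manifold complementary to the unstable subspace. That subspace has no $w$-component. The manifold is therefore a graph over $w$ and at most $n-d-1$ further coordinates. After substituting $w=w(x)$, the corresponding pairs $(x,y)$ have Hausdorff dimension at most $n-1$.

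Countably many such neighborhoods cover the infeasible critical points. Taking preimages under the bi-Lipschitz update preserves the dimension bound. Hence the initial pairs $(x,y)$ with infeasible limits have dimension at most $n-1$. Their image under $(x,y)\mapsto y-\M(x)$ is a null set.

For $b$ outside this set, the continuous functions $\rho_x(y^j(x))$ decrease to zero at every $x$. Dini's theorem makes the convergence uniform.
\end{proof}

\begin{proof}[Proof of (b)]
We adapt the Morse index argument of Andreotti and Frankel \cite{af}. Almost surely, for almost every $w$, the quadratics $g_i(w,\cdot)$ are generic. The set $V=\C_{w,0}$ is then a smooth $k$-dimensional manifold, non-empty by Theorem~\ref{thm:gauss}(a).

Let $f$ be a generic quadratic polynomial with positive definite Hessian. Its restriction to $V$ is a proper Morse function, bounded below. At a critical point, its Hessian on $\ker J$ has the form $\nabla^2f-\sum_i\mu_i\nabla^2g_i$. By Lemma~\ref{lem:inertia}, this has at least $(1-\delta)k/2$ positive directions. Thus $V$ has the homotopy type of a CW complex with one cell per critical point, each of dimension at most $(1+\delta)k/2$ \cite{milnor}.

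A generic quadratic has exactly $2^m\binom nm$ complex critical points on the intersection of $m$ generic quadrics in $n$ variables \cite{nie}. This number is even, and non-real points occur in conjugate pairs. So the number of cells is even. The Euler characteristic of $V$ is therefore even, and $V$ is not contractible.

A non-empty CW complex whose homotopy groups vanish up to its dimension is contractible. Hence some map $S^j\to V$ with $j\le(1+\delta)k/2<d$ is not null-homotopic.

By Hardt's theorem \cite{hardt}, a polynomial map is topologically a product over a neighborhood of almost every value. So $V$ is a retract of $\{\rho\le\eta_0\}$ for small $\eta_0$. Lemma~\ref{lem:sphere} gives an obstruction $(\eta,\M_0,Z)$.

Finally, $\sigma$ is bounded away from zero near the compact set $\M_0(Z)\subset V$. If $\M$ is close enough to $\M_0$, then \eqref{eq:descent} keeps every orbit from $\M(x)$, $x\in Z$, within $\eta$ of $\M_0(x)$. This holds uniformly in $\lambda\ge1$ and in the depth. Each finite iterate of \eqref{eq:snare} is continuous in $x$, so by Definition~\ref{def:obs} it has violation greater than $\eta$ at some input.
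\end{proof}

\end{document}
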